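\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inter}{int}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\rr}{\mathbb{R}}

\title{\bf From Nash equilibria to the Kakutani--Fan--Glicksberg theorem\\ by a single game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cotrina and Fierro that the Debreu--Fan--Glicksberg, Arrow--Debreu and Kakutani--Fan--Glicksberg theorems are equivalent on locally convex spaces. The essential implication is obtained from one explicit two-player game with concave payoffs. It needs no inverse maximum theorem and no passage to a limit. We also prove their topological inverse maximum theorem from first principles, by one induction.
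\end{abstract}

\noindent\textbf{Keywords:} Nash equilibrium; Generalized Nash game; Kakutani's fixed point theorem; Inverse maximum theorem.

\noindent\textbf{MSC (2020):} 47H10; 91A10; 54C60

\section{Introduction}

In 1952, Fan \cite{Fa52} and Glicksberg \cite{Gl52} carried Kakutani's fixed point theorem over to locally convex spaces. Their result yields the existence of Nash equilibria, and one may ask whether this deduction can be reversed. In 2005, McLennan and Tourky \cite{MT05} proved Kakutani's theorem in finite dimension through games in which one player tries to imitate the other. In 2016, Yu \emph{et al.} \cite{Yu16} deduced it from the Nash equilibrium theorem by means of Komiya's inverse \cite{Ko97} of the Berge maximum theorem \cite{Be59}. A related finite-dimensional cycle of equivalences was given in 2026 by Gourdel \emph{et al.} \cite{GLPT26}.

In 2022, Cotrina and Fierro \cite{CF22} treated arbitrary locally convex spaces. Their paper begins with a characterization of argmax correspondences and culminates in the equivalence of the Debreu--Fan--Glicksberg, Arrow--Debreu and Kakutani--Fan--Glicksberg theorems (Theorem 17 and Proposition 19 there). We take this equivalence as its main theorem. The difficulty lies in passing from equilibria to fixed points. For that step they invoke a quasi-concave Urysohn-type theorem of Yamauchi \cite[Proposition 3.1]{Ya08}, solve one game for every finite set of seminorms, and conclude by the finite intersection property. Another available route is to obtain Brouwer's theorem from an imitation game (see \cite{MT05,Ro18}) and then to follow Browder \cite{Br68} or Terkelsen \cite{Te74}. Besides the game, this takes either two successive covering arguments or a net of approximate fixed points.

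The proof given here consists of a separation, one finite subcover and one game. Two of its ideas are borrowed. Patching separating functionals with continuous weights goes back to Browder \cite{Br68} and Fan \cite{Fa72}, and the imitating player appears in \cite{MT05,Yu16,CF22}. What we add is that the imitator only has to copy the values of the finitely many functionals that occur in the opponent's payoff. This can be enforced exactly by a continuous concave payoff, so no approximation is needed.

The paper is arranged as follows. Section \ref{Pre} fixes the terminology. Section \ref{Main} contains the main implication and the inverse maximum theorem. Section \ref{Games} completes the equivalence, Section \ref{Minimax} adds Ky Fan's inequality to it, and Section \ref{Con} sums up.

\section{Preliminaries}\label{Pre}

Topological spaces are Hausdorff and vector spaces are real. A correspondence $T:X\tos Y$ has graph $\gra(T)=\{(x,y):y\in T(x)\}$. It is \emph{upper semicontinuous} if $\{x:T(x)\subseteq G\}$ is open for each open $G\subseteq Y$, \emph{lower semicontinuous} if $\{x:T(x)\cap G\neq\emptyset\}$ is open for each such $G$, and \emph{continuous} if it has both properties. We use three textbook facts, see \cite[Chapters 5 and 17]{AB06}.
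\begin{itemize}
\item[(F1)] If $B$ is a non-empty closed convex subset of a locally convex space and $a\notin B$, there are a continuous linear functional $\ell$ and $c\in\rr$ with $\ell(a)<c<\ell(z)$ for all $z\in B$.
\item[(F2)] In a locally convex space, each neighborhood of $a$ contains $\{x:\rho(x-a)<1\}$ for some continuous seminorm $\rho$.
\item[(F3)] A correspondence into a compact space has closed graph if, and only if, it is upper semicontinuous with closed values.
\end{itemize}

Consider players $i=1,\dots,p$ with strategy sets $C_i$ and payoffs $\theta_i:C\to\rr$, where $C=\prod_iC_i$. Write $x=(x_i,x_{-i})$ with $x_{-i}\in C_{-i}=\prod_{j\neq i}C_j$. Given constraints $K_i:C_{-i}\tos C_i$, the \emph{best reply set} $M_i(x_{-i})$ is the set of maximizers of $\theta_i(\cdot,x_{-i})$ on $K_i(x_{-i})$. A \emph{generalized Nash equilibrium} is a point $x\in C$ with $x_i\in M_i(x_{-i})$ for every $i$. When $K_i\equiv C_i$ for every $i$, we speak of a \emph{Nash game} and a \emph{Nash equilibrium}.

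\section{Main results}\label{Main}

\subsection{From equilibria to fixed points}

The two statements to be compared are Theorems 14 and 18 in \cite{CF22}.

\begin{theorem}[Debreu--Fan--Glicksberg]\label{DFG}
A Nash game has an equilibrium whenever its strategy sets are non-empty compact convex subsets of locally convex spaces, its payoffs are continuous, and its best reply sets are convex.
\end{theorem}

\begin{theorem}[Kakutani--Fan--Glicksberg]\label{KFG}
Let $C$ be a non-empty compact convex subset of a locally convex space. Every upper semicontinuous $T:C\tos C$ with non-empty closed convex values has a fixed point, that is, a point $x\in T(x)$.
\end{theorem}

\begin{theorem}\label{main}
Theorem \ref{DFG} implies Theorem \ref{KFG}. It suffices to know Theorem \ref{DFG} for two players whose payoffs are concave in their own strategies.
\end{theorem}

\begin{proof}
Suppose that $T$ has no fixed point. For each $a\in C$, (F1) gives a continuous linear functional $\ell_a$ and $c_a\in\rr$ such that $a$ belongs to
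\[
V_a=\{x\in C:\ \ell_a(x)<c_a<\ell_a(z)\text{ for all }z\in T(x)\}.
\]
This set is open in $C$, because $T$ is upper semicontinuous. By (F2), there is a continuous seminorm $\rho_a$ such that $\alpha_a(x)=\max\{0,1-\rho_a(x-a)\}$ vanishes on $C\setminus V_a$. Since $\alpha_a(a)=1$, compactness gives a finite set $S\subseteq C$ such that the sets $\{\alpha_a>0\}$, $a\in S$, cover $C$.

Let player 1 choose $x\in C$ and player 2 choose $y\in C$, with payoffs
\[
\theta_1(x,y)=-\sum_{a\in S}|\ell_a(x)-\ell_a(y)|,\qquad
\theta_2(x,y)=\sum_{a\in S}\alpha_a(x)\,\ell_a(y).
\]
At each $x$ some weight $\alpha_a(x)$ is positive, and $\alpha_a(x)>0$ implies $x\in V_a$. Hence
\begin{equation}\label{gain}
\theta_2(x,z)>\theta_2(x,x)\quad\text{for all }x\in C\text{ and }z\in T(x).
\end{equation}
Each payoff is continuous, and concave in its player's strategy, so there is an equilibrium $(\hat x,\hat y)$. Player 1 could obtain $0$ by choosing $\hat y$. Therefore $\ell_a(\hat x)=\ell_a(\hat y)$ for all $a\in S$, and so $\theta_2(\hat x,\hat y)=\theta_2(\hat x,\hat x)$. By \eqref{gain}, player 2 gains by moving from $\hat y$ to any $z\in T(\hat x)$, a contradiction.
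\end{proof}

\subsection{The inverse maximum theorem}

Given $K:X\tos Y$ and $\theta:\gra(K)\to\rr$, the \emph{argmax correspondence} of $\theta$ assigns to $x$ the set of maximizers of $\theta(x,\cdot)$ on $K(x)$. The next lemma is the part of Berge's theorem \cite{Be59} that we need, with its usual proof.

\begin{lemma}\label{value}
If $K$ is continuous with non-empty compact values and $\theta:\gra(K)\to\rr$ is continuous, then the graph of the argmax correspondence is a closed $G_\delta$ subset of $\gra(K)$.
\end{lemma}

\begin{proof}
Put $m(x)=\max_{y\in K(x)}\theta(x,y)$. If $m(x_0)>t$, then $\theta>t$ on $(U\times V)\cap\gra(K)$ for some open $U\ni x_0$ and some open $V$ meeting $K(x_0)$. By lower semicontinuity, $m>t$ near $x_0$. If $m(x_0)<t$, then, $K(x_0)$ being compact, $\theta<t$ on $(U\times V)\cap\gra(K)$ for some open $U\ni x_0$ and $V\supseteq K(x_0)$. By upper semicontinuity, $m<t$ near $x_0$. Thus $g(x,y)=m(x)-\theta(x,y)\geq0$ is continuous, and the graph in question is $\{g=0\}=\bigcap_{n\geq1}\{g<1/n\}$.
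\end{proof}

The following is Theorem 2 in \cite{CF22}. As in the proof given there, condition (b) refers to the topology of $\gra(K)$.

\begin{theorem}\label{inverse}
Let $X,Y$ be topological spaces and let $K:X\tos Y$ be continuous, with non-empty compact values and normal graph. For $M:X\tos Y$ with $\emptyset\neq M(x)\subseteq K(x)$ for all $x$, the following are equivalent:
\begin{itemize}
\item[(a)] $M$ is the argmax correspondence of a continuous $\theta:\gra(K)\to[0,1]$;
\item[(b)] $\gra(M)$ is a closed $G_\delta$ subset of $\gra(K)$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{value} shows that (a) implies (b). Assume (b), work in $Z=\gra(K)$, and write $\gra(M)=\bigcap_{n\geq1}G_n$ with $G_n$ open. We choose closed sets $F_r$, for dyadic $r\in[0,1]$, such that
\[
F_0=Z,\qquad F_1=\gra(M),\qquad F_s\subseteq\inter F_r\ \ (r<s),\qquad F_{1-2^{-n}}\subseteq G_n\ \ (n\geq1).
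\]
At stage $n\geq1$, for each odd multiple $r\in(0,1)$ of $2^{-n}$, normality provides a closed neighborhood $F_r$ of $F_{r+2^{-n}}$ inside $\inter F_{r-2^{-n}}$. For $r=1-2^{-n}$ we take it inside $G_n$ as well, which is possible since $F_1\subseteq G_n$.

Define $\theta(w)=\sup\{r:w\in F_r\}$. It is continuous because, for $t\in[0,1]$,
\[
\{\theta>t\}=\bigcup_{r>t}\inter F_r\qquad\text{and}\qquad\{\theta<t\}=\bigcup_{r<t}(Z\setminus F_r).
\]
It equals $1$ on $\gra(M)$ and is at most $1-2^{-n}$ outside $G_n$, so $\{\theta=1\}=\gra(M)$. As each $M(x)$ is non-empty, (a) follows.
\end{proof}

\begin{remark}
The proof in \cite{CF22} applies Urysohn's lemma once for every $G_n$ and sums a series. Above, Urysohn's dyadic construction is run only once, with one extra requirement at each stage. This shortens the argument when it is written from first principles, but we claim no new idea for it. Indeed, Theorem \ref{inverse} is a form of Vedenissoff's classical result that a closed $G_\delta$ subset $A$ of a normal space $X$ is a zero set \cite[Section 1.5]{En89}. To recover that result, take $K\equiv\{0,1\}$, with $M=\{0,1\}$ on $A$ and $M=\{0\}$ elsewhere; then $A=\{x:\theta(x,0)=\theta(x,1)\}$.
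\end{remark}

\section{Applications to generalized Nash games}\label{Games}

We now turn to the locally convex form of the result of Arrow and Debreu \cite{AD54}.

\begin{theorem}[Arrow--Debreu]\label{AD}
For each $i$, let $C_i$ be a non-empty compact convex subset of a locally convex space, let $\theta_i$ be continuous, and let $K_i$ be continuous with non-empty closed convex values. If all best reply sets are convex, then a generalized Nash equilibrium exists.
\end{theorem}

In \cite[Theorem 15]{CF22}, convexity is imposed on the set of all $x_i\in C_i$ at which the payoff equals the constrained maximum. Intersecting that set with the convex set $K_i(x_{-i})$ gives $M_i(x_{-i})$, so this wording is covered too.

\begin{theorem}\label{equiv}
Theorems \ref{DFG}, \ref{KFG} and \ref{AD} are equivalent.
\end{theorem}

\begin{proof}
Theorem \ref{AD} with $K_i\equiv C_i$ is Theorem \ref{DFG}, which implies Theorem \ref{KFG} by Theorem \ref{main}. The cycle is closed by the usual best reply argument. Under the hypotheses of Theorem \ref{AD}, the correspondence $T(x)=\prod_iM_i(x_{-i})$ has non-empty convex values. Each $\gra(K_i)$ is closed by (F3), and $\gra(M_i)$ is closed in it by Lemma \ref{value}. Hence $T$ has closed graph. By (F3) and Theorem \ref{KFG}, it has a fixed point, which is a generalized Nash equilibrium.
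\end{proof}

\begin{remark}
The classical versions of Theorems \ref{DFG} and \ref{AD} assume that each payoff is quasi-concave in its player's strategy. The game in Theorem \ref{main} is concave, so the same cycle proves the equivalence for those versions.
\end{remark}

In \cite{CF22}, Theorem \ref{AD} is derived from Theorem 16 of that paper. The latter asserts that, for compact strategy sets and continuous data, the generalized equilibria are exactly the equilibria of some Nash game with continuous payoffs on the same strategy sets. The next example shows that this assertion needs a further hypothesis, such as metrizability. The proof above therefore also closes a gap.

\begin{example}
Let $Q=[0,1]^I$ with $I$ uncountable. No singleton in $Q$ or in $Q\times Q$ is a $G_\delta$ set, since countably many basic neighborhoods restrict only countably many coordinates. Take $C_1=C_2=Q$, $K_i\equiv\{0\}$ and $\theta_i\equiv0$. The only generalized equilibrium is $(0,0)$. However, by Lemma \ref{value}, the equilibria of any Nash game on $Q\times Q$ with continuous payoffs form a $G_\delta$ set.

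For the same reason, $y\mapsto\{y\}$ is not the argmax correspondence of any continuous function on $Q\times Q$. Thus no continuous payoff makes exact imitation the only best reply. This is why player 1 in Theorem \ref{main} is asked to copy only finitely many numbers.
\end{example}

\section{Application to the minimax inequality}\label{Minimax}

Cotrina and Fierro also relate the preceding theorems to Ky Fan's inequality \cite{Fa72}.

\begin{theorem}[Fan]\label{Fan}
Let $X$ be a non-empty compact convex subset of a topological vector space. Let $f:X\times X\to\rr$ be lower semicontinuous in its first argument and quasi-concave in its second, and put $\mu=\sup_{x\in X}f(x,x)$. Then some $\hat x\in X$ satisfies $f(\hat x,y)\leq\mu$ for all $y\in X$.
\end{theorem}

Proposition 21 in \cite{CF22} deduces Theorem \ref{KFG} from this by representing $T$ as an argmax correspondence, which the example shows is not always possible. Inequality \eqref{gain} is enough. Both arguments below are classical and are included for completeness.

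\begin{proposition}
Theorems \ref{KFG} and \ref{Fan} are equivalent.
\end{proposition}

\begin{proof}
If $T$ has no fixed point, construct $\theta_2$ as in the proof of Theorem \ref{main}. The function $f(x,y)=\theta_2(x,y)-\theta_2(x,x)$ is continuous, affine in $y$, and zero on the diagonal. By \eqref{gain}, it contradicts Theorem \ref{Fan}.

Conversely, suppose the conclusion of Theorem \ref{Fan} fails. Then finitely many open sets $\{x:f(x,y_j)>\mu\}$, $j=1,\dots,n$, cover $X$. Let $\beta=(\beta_1,\dots,\beta_n)$ be a continuous partition of unity subordinate to them. By Theorem \ref{KFG}, the map $\lambda\mapsto\beta(\sum_j\lambda_jy_j)$ has a fixed point $\lambda$ in the unit simplex of $\rr^n$. Put $x=\sum_j\lambda_jy_j$. Then $f(x,y_j)>\mu$ whenever $\lambda_j>0$, and quasi-concavity gives $f(x,x)>\mu$, which is impossible.
\end{proof}

\section{Conclusions}\label{Con}

The equivalence of Cotrina and Fierro follows, on every locally convex space, from one game in which the first player copies finitely many linear functionals of the second player's strategy. The argument dispenses with Yamauchi's theorem, the family of games indexed by seminorms, the finite intersection argument, and the reduction of generalized games to classical ones. Their topological inverse maximum theorem is not needed for this purpose, and can itself be proved by a single run of Urysohn's construction.

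\end{document}
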